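# On the Activation Functions of Least Topological Complexity: A Classification for Shallow Neural Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*— Bianchini and Scarselli proved that a network with one input and $h$ arctangent hidden units accepts at most $h$ disjoint intervals. We ask which activation functions share this property, and we answer the question for all continuous, piecewise smooth, strictly increasing sigmoids. The property holds exactly for the distribution functions of the Student and Gaussian laws. For every other sigmoid, however close to these, four hidden units can accept five intervals, and $h$ units can accept $\lfloor 5h/4\rfloor$. Hence, no sigmoid in this class has a complexity per unit strictly between $1$ and $5/4$. When the input weights are required to be positive, the sigmoids of least complexity are exactly those of the Gaussian and Pearson type IV laws. The proof uses topological degree to turn a bound on the number of intervals into a differential equation for the activation function. It also gives a converse to the known bounds on the zeros of Gaussian mixtures and of point charge potentials.**

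***Index Terms*— Activation functions, Betti numbers, Pearson distributions, sign changes, topological complexity, topological degree.**

## I. Introduction

THE topology of the region accepted by a classifier is a common measure of its expressive power. Bianchini and Scarselli [1] associated with a network $\mathcal N$ the sum $B(S_{\mathcal N})$ of the Betti numbers of the set $S_{\mathcal N}=\{x\mid f_{\mathcal N}(x)\ge 0\}$, and used it to compare shallow and deep architectures. Their approach has since been extended to ReLU networks [2], to activations defined by Riccati equations [3], and to the geometry of sigmoidal decision boundaries [4].

In these studies, the activation function is given and the architecture varies. Much less is known about the role of the activation itself. One result of [1] makes it possible to examine this role precisely: with one input and a single layer of $h$ arctangent units, $S_{\mathcal N}$ has at most $h$ connected components [1, Theorem 3]. Every sigmoid reaches $h$ components, as we will see, so the arctangent has the least possible complexity.

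The proof in [1] relies on the derivative of the arctangent being rational. One may suspect that this is only a convenience, and that the bound is shared by all sigmoids of a similar shape. In this paper, we therefore ask: *which sigmoids have the same complexity as the arctangent?*

It turns out that similarity of shape is irrelevant. Let $B_\sigma(h)$ be the largest number of components obtainable with one input and $h$ hidden units having activation $\sigma$. For piecewise smooth sigmoids, the answer can be stated as follows.

*Proposition 1:* The equality $B_\sigma(h)=h$ holds for all $h$ if and only if, up to affine changes of its argument and value, $\sigma$ is the distribution function of a Student or a Gaussian law. It suffices to test the equality at $h=4$.

*Proposition 2:* For every other sigmoid, $B_\sigma(h)\ge\lfloor 5h/4\rfloor$ for all $h$.

Thus $\arctan x$, $x/\sqrt{1+x^2}$, and $\operatorname{erf}x$ have least complexity. The hyperbolic tangent, the logistic function, and the softsign $x/(1+|x|)$ do not. Neither does $\arctan x+\eta\arctan 2x$, no matter how small $\eta>0$ is. Table I lists the bounds, including those for networks with positive input weights.

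TABLE I

BOUNDS ON THE LARGEST VALUE OF $B(S_{\mathcal N})$ FOR THREE-LAYER NETWORKS WITH ONE INPUT AND $h$ HIDDEN UNITS. THE CLASSES OF ACTIVATIONS ARE DEFINED IN SECTION II

| **Input weights** | **Activation function** | **Bound** | **Source** |
|---|---|---|---|
| | Upper bounds | | |
| any | arctan | $h$ | [1] |
| any | Student type | $h$ | follows from [5], [7], [8] |
| positive | Pearson type | $h$ | Theorem 1 |
| | Lower bounds | | |
| positive | any sigmoid | $h$ | Theorem 2 |
| positive | regular, not Pearson type | $h+1$, for $h\ge4$ | Theorem 3 |
| any | regular, not Student type | $\lfloor 5h/4\rfloor$ | Theorem 4 |

The "if" part of Proposition 1 is known in substance. It follows from a bound on the zeros of Gaussian mixtures [5], and from a conjecture on point charges [6] recently proved by Duan [7] and Oliveira [8]. Our contributions are the converse, the gap of Proposition 2, and the classification for positive weights, which includes a new upper bound.

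The results concern one input. Equivalently, they describe the intersections of $S_{\mathcal N}$ with lines, for any number of inputs. We do not claim that the constant $5/4$ is optimal.

Section II fixes the notation, and Section III states the theorems. Section IV relates them to earlier work and explains the idea behind them. Section V concludes. All proofs are in the Appendix.

## II. Notation

### A. Networks and Activation Functions

A *sigmoid* is a continuous, bounded, strictly increasing function $\sigma:\mathbb R\to\mathbb R$. It is *regular* if $\mathbb R$ can be cut at finitely many points so that $\sigma$ is $C^\infty$ on each closed piece. Every sigmoid that is Pfaffian on $\mathbb R$ is regular, and so is the softsign. A sigmoid is *symmetric* if its graph has a center of symmetry.

A three-layer network with one input and $h$ hidden units implements a function

$$f(x)=c_0+\sum_{i=1}^h c_i\,\sigma(a_ix+d_i),\tag{1}$$

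with arbitrary real parameters. We write $\mathcal F_h$ for the set of these functions, and $\mathcal F_h^+$ for the subset obtained with all $a_i>0$. The only Betti number of a subset of $\mathbb R$ that can be nonzero is the number $b_0$ of its components. Accordingly, we set

$$B_\sigma(h)=\sup_{f\in\mathcal F_h}b_0(\{f\ge0\}),\qquad B^+_\sigma(h)=\sup_{f\in\mathcal F^+_h}b_0(\{f\ge0\}).$$

Two sigmoids are *equivalent* if one has the form $c_0+c_1\sigma(ax+d)$, where $\sigma$ is the other and $c_1,a>0$. Equivalent sigmoids define the same sets $\mathcal F_h$ and $\mathcal F_h^+$.

For $\nu>0$ and $\kappa\in\mathbb R$, let

$$\phi_{\nu,\kappa}(x)=(1+x^2)^{-(\nu+1)/2}e^{\kappa\arctan x},\qquad T_{\nu,\kappa}(x)=\int_0^x\phi_{\nu,\kappa}(t)\,dt.$$

Up to normalization, $\phi_{\nu,\kappa}$ is a Pearson type IV density, and $\phi_{\nu,0}$ is a rescaled Student density with $\nu$ degrees of freedom. In particular, $T_{1,0}(x)=\arctan x$ and $T_{2,0}(x)=x/\sqrt{1+x^2}$.

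We say that a sigmoid is of *Pearson type* if it is equivalent to $\operatorname{erf}$ or to some $T_{\nu,\kappa}$. It is of *Student type* if it is equivalent to $\operatorname{erf}$ or to some $T_{\nu,0}$. For any $x_0$, the ratio $\phi_{\nu,\kappa}(x_0+x)/\phi_{\nu,\kappa}(x_0-x)$ tends to $e^{\kappa\pi}$ as $x\to\infty$. Hence the sigmoids of Student type are exactly the symmetric sigmoids of Pearson type.

### B. Alternation Numbers

The *alternation number* $A(f)$ is the supremum of the integers $m$ for which $f$ takes nonzero values of alternating signs at some points $y_1<\dots<y_m$. We put $A(0)=0$. A nonzero function thus changes sign $A(f)-1$ times. We use three elementary facts.

1) If $f_n\to f$ pointwise and $A(f)\ge m$, then $A(f_n)\ge m$ for large $n$.
2) If $f$ is differentiable, then $A(f)\le A(f')+1$.
3) The following identity holds, together with its analog for $B_\sigma^+$ and $\mathcal F_h^+$:

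$$B_\sigma(h)=\sup_{f\in\mathcal F_h}\lceil A(f)/2\rceil.\tag{2}$$

To see (2), note that if $A(f)\ge m$, then $\{f\ge0\}$ or $\{-f\ge0\}$ has at least $\lceil m/2\rceil$ components. Conversely, if $\{f\ge0\}$ has at least $k$ components, then $A(f+\varepsilon)\ge2k-1$ for small $\varepsilon>0$.

Finally, a function is *balanced* if it tends to $0$ at both $+\infty$ and $-\infty$.

## III. Theoretical Results

Section III-A gives the sigmoids that share the bound of the arctangent. Section III-B shows that there are no others.

### A. Upper Bounds

*Theorem 1:* If $\sigma$ is of Pearson type, then $A(f')\le2h-1$ for every $f\in\mathcal F_h^+$, and

$$B_\sigma^+(h)\le h.$$

If $\sigma$ is of Student type, then also $B_\sigma(h)\le h$.

The case $\kappa\neq0$ is the new part of this statement. There, the restriction to positive weights cannot be removed, as Theorem 4 shows.

### B. Lower Bounds

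We first record that no sigmoid has a smaller complexity. For analytic sigmoids and unrestricted weights, this was observed in [1].

*Theorem 2:* For every sigmoid and every $h\ge1$, we have $B_\sigma(h)\ge B_\sigma^+(h)\ge h$.

The next theorem is the converse of Theorem 1 for positive weights.

*Theorem 3:* Let $\sigma$ be a regular sigmoid that is not of Pearson type. Then, for every $h\ge4$,

$$B_\sigma^+(h)\ge h+1.$$

For unrestricted weights, the excess grows in proportion to the number of units, at a rate bounded below independently of the sigmoid. This is our main result.

*Theorem 4:* Let $\sigma$ be a regular sigmoid that is not of Student type. Then some network with four hidden units changes sign at least nine times and, for every $h\ge1$,

$$B_\sigma(h)\ge\lfloor5h/4\rfloor.$$

These theorems give the classification.

*Corollary 1:* For a regular sigmoid, the following are equivalent.

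1) $\sigma$ is of Student type.
2) $B_\sigma(h)=h$ for every $h$.
3) $B_\sigma(4)=4$.
4) $B_\sigma(h)<\lfloor5h/4\rfloor$ for some $h$.

Passing to derivatives, we obtain a statement about signed location-scale mixtures.

*Corollary 2:* Let $\phi$ be a positive, integrable, $C^\infty$ function on $\mathbb R$. Consider the sums $\sum_{i=1}^hc_i\phi(a_ix+d_i)$, with $a_i>0$. The following are equivalent.

1) For every $h$, each such sum changes sign at most $2h-2$ times.
2) Each such sum with four terms changes sign at most six times.
3) Up to location, scale, and a constant factor, $\phi$ is a Gaussian or a Pearson type IV density.

## IV. Related Literature and Discussion

Most topological bounds for smooth networks come from the theory of Pfaffian functions [1], [3], [4]. They depend on the format of the activation or on arithmetic properties of the weights, and they are not designed to identify exact values. For one input, the lower bounds of [1] are $(h-1)/2$ for general sigmoids and $h$ for analytic ones. At the other extreme, specially constructed oscillating sigmoids have infinite complexity with two units [10].

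Exact upper bounds have been found in other fields. Kalai, Moitra, and Valiant [5] used the heat equation to prove that a nontrivial combination of $h$ Gaussians with distinct variances has at most $2h-2$ zeros. Gabrielov, Novikov, and Shapiro [6] conjectured that a nonconstant function

$$\sum_{i=1}^hc_i\big((x-\xi_i)^2+s_i^2\big)^{-\alpha}$$

has at most $2h-1$ critical points when $\alpha\ge1/2$. This was proved for all $\alpha>0$ in [7] and [8]; see also [9] for the number of zeros. Our proof of Theorem 1 follows the method of [8], which passes to a dual planar field and counts indices, and adapts it to $\kappa\ne0$.

Each of these works starts from a particular kernel. We are not aware of an earlier converse. An integrable smooth function with $m\ge1$ zeros has at least $m+1$ critical points. Hence Corollary 2 also shows that the bound of [7] and [8] fails for every smooth, positive, integrable kernel outside the Gaussian and Pearson IV families.

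Classifications do exist for related problems. If only translates of a kernel are used, the natural oscillation property leads to Schoenberg's Pólya frequency functions [11], [12]. This class is infinite dimensional. It contains the logistic density and excludes the Cauchy density, whereas the opposite happens in Corollary 2. In scale-space theory, the Gaussian is singled out by requiring that smoothing an arbitrary signal create no zero crossings [13], [14]. Like those arguments, ours arrives at a differential equation through a maximum principle. The difficulty here is to obtain that principle from a hypothesis on four units only. The use of topology to force linear relations has a precedent in the theory of $k$-regular maps [15].

The idea of the proof is the following. A weighted average of three units, with fixed coefficients, has six free parameters. We require it to agree with $\sigma$ at six points. This system has a trivial solution, in which all three units equal $\sigma$. Its topological degree is nonzero, as one sees by deforming $\sigma$ into the arctangent. If some linear combination of the six values of a unit has a strict local minimum at $\sigma$, the trivial solution contributes nothing to the degree. A second solution must then exist, and it gives four units with too many sign changes. Otherwise, a second-order differential expression in $\sigma$ vanishes at the six points. That expression is a limit of networks with four units, so either it also has too many sign changes, or it vanishes identically. The last possibility is Pearson's differential equation.

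For the hyperbolic tangent, the conclusion can be checked independently, using moments in place of point values. Let $X$ be logistic with mean $0$ and variance $1$. Its fourth and sixth moments are $m_4=21/5$ and $m_6=279/7$. Consider the equal-weight mixture of the laws of $\sqrt S X+\sqrt D$, $\sqrt SX-\sqrt D$, and $\sqrt UX$. Put $S=1+y$ and $U=1-2y-2D$, where $y$ is the positive root of

$$63y^2+114Dy+47D^2-12D=0.$$

For $0.05\le D\le0.2$, we have $U>0$, and the mixture has the same odd, second, and fourth moments as $X$. Three times the difference of the sixth moments is

$$2(m_6S^3+15m_4S^2D+15SD^2+D^3)+m_6U^3-3m_6.$$

This is about $0.55$ at $D=0.05$ and about $-0.17$ at $D=0.2$, so it vanishes in between. There, the difference of the two distribution functions is a nonzero balanced element of $\mathcal F_4$, orthogonal to all polynomials of degree at most six. It therefore changes sign at least seven times. Lemma 4 below adds two more sign changes, which gives five accepted intervals.

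## V. Conclusions

We have determined the regular sigmoids for which shallow networks with one input have the least topological complexity. They form a one-parameter family that contains the arctangent and ends at the error function. Four hidden units distinguish this family from every other regular sigmoid, and outside it the complexity per unit is asymptotically at least $5/4$. The exact size of this gap, and the corresponding classification for several inputs or several layers, remain open.

## Appendix

We use the homotopy invariance, the additivity, and the regular value formula of the Brouwer degree [16]. We also use the Landau–Kolmogorov inequality in the following form [17, Ch. 2]. For $0<m<M$, there is a constant $C_{m,M}$ such that, in the supremum norm on any interval of length one, every smooth $\psi$ satisfies

$$\|\psi^{(m)}\|\le C_{m,M}\big(\|\psi\|+\|\psi\|^{1-m/M}\|\psi^{(M)}\|^{m/M}\big).\tag{3}$$

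Let $k_\varepsilon$ denote the centered Gaussian density with standard deviation $\varepsilon>0$. The next lemma is its classical variation diminishing property [12].

*Lemma 1:* Let $g\not\equiv0$ be continuous and of polynomial growth. Then $g*k_\varepsilon$ has at most $A(g)-1$ zeros. In particular, $A(g*k_\varepsilon)\le A(g)$.

*Proof:* Assume that $m=A(g)$ is finite. There are $m-1$ points cutting $\mathbb R$ into intervals on which $g$ is alternately nonnegative and nonpositive. Suppose that $g*k_\varepsilon$ vanishes at distinct points $x_1,\dots,x_m$. Choose a nontrivial combination $\psi(x)=\sum_j\lambda_jk_\varepsilon(x_j-x)$ that vanishes at the cutting points.

The function $\psi$ is a Gaussian times a sum of $m$ exponentials, so it has at most $m-1$ real zeros, counted with multiplicity. It therefore changes sign at the cutting points and vanishes nowhere else. This gives $\int g\psi\ne0$, whereas $\int g\psi=\sum_j\lambda_j(g*k_\varepsilon)(x_j)=0$. ■

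### A. Proof of Theorem 1

*Lemma 2:* Let $\phi=\phi_{\nu,\kappa}$, and let $(\xi_i,s_i)$, $1\le i\le h$, be distinct points with $s_i>0$. If $\ell_1,\dots,\ell_h$ are affine functions, not all zero, then $\sum_i\ell_i(x)\phi((x-\xi_i)/s_i)$ has at most $2h-1$ real zeros.

*Proof:* Suppose that it vanishes at distinct points $x_1,\dots,x_{2h}$, and put $t_{ij}=(x_j-\xi_i)/s_i$. The $2h$ vectors $(\phi(t_{ij}))_j$ and $(t_{ij}\phi(t_{ij}))_j$ of $\mathbb R^{2h}$ are then linearly dependent. Hence some $\lambda\ne0$ is orthogonal to all of them. This means that

$$u(\xi,s)=\sum_{j=1}^{2h}\lambda_j\,T_{\nu,\kappa}\Big(\frac{x_j-\xi}{s}\Big)$$

has a critical point at each $(\xi_i,s_i)$.

The function $u$ is analytic on the half-plane $s>0$. It is not constant, since its limit as $s\to0$ has a jump. From $(1+t^2)\phi'=(\kappa-(\nu+1)t)\phi$, we obtain

$$u_{\xi\xi}+u_{ss}+\frac\kappa s\,u_\xi+\frac{1-\nu}s\,u_s=0.$$

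At a critical point, the lowest nonconstant homogeneous part of the Taylor series of $u$ is therefore harmonic, of some degree $r\ge2$. So the critical point is isolated, and $\nabla u$ has index $1-r\le-1$ there. This holds for every $\lambda\ne0$.

Now write $z=\xi+\mathrm is$, and consider the continuous field

$$E(z)=\sum_{j=1}^{2h}\lambda_j\,e^{\kappa|\arg(z-x_j)|}\,\frac{z-x_j}{|z-x_j|^{\nu+1}}$$

on $\mathbb C\setminus\{x_1,\dots,x_{2h}\}$, with $\arg\in(-\pi,\pi]$. Direct computation gives

$$u_s-\mathrm iu_\xi=e^{-\kappa\pi/2}s^{\nu-1}E\quad(s>0),\qquad E(\bar z)=\overline{E(z)}.$$

Thus $E$ has at least $2h$ nonreal zeros, and every nonreal zero is isolated and has negative index.

Zeros of nonzero index persist under small changes of $\lambda$. We may therefore assume that all $\lambda_j$ and $\sum_j\lambda_j$ are nonzero. We may also assume that the real function $E|_{\mathbb R}$ has only simple zeros. Indeed, if we write it as $\sum_j\lambda_jE_j$, a multiple zero makes $-\lambda_1$ a critical value of $\sum_{j\ge2}\lambda_jE_j/E_1$, and Sard's theorem applies.

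At a real zero $\xi_0$, put $H=\sum_j\lambda_je^{\kappa|\arg(\xi_0-x_j)|}|\xi_0-x_j|^{-\nu-1}$. For some real $C$,

$$E(z)=-\nu H(\xi-\xi_0)+C|s|+\mathrm iHs+o(|z-\xi_0|),$$

and $H\ne0$ because the zero is simple. For every value of $C$, the leading part vanishes only at $\xi_0$. Deforming $C$ to $0$ shows that this zero is isolated and has index $-1$.

On small circles around each $x_j$, the $j$th term dominates, so $E$ has no zeros and its winding number is $1$. The same holds on large circles, since $\sum_j\lambda_j\ne0$. Hence $E$ has finitely many zeros, and their indices sum to $1-2h$. This is impossible, because there are at least $2h$ zeros and all have negative index. ■

*Proof of Theorem 1:* Let $\sigma=T_{\nu,\kappa}$, and let $f\in\mathcal F_h^+$ be nonconstant. After merging equal units, Lemma 2 applies to $(x-x_0)f'(x)$, for any $x_0$. Thus $f'$ has at most $2h-2$ zeros, and $A(f')\le2h-1$. The same inequality holds for $\operatorname{erf}$, because $\phi_{\nu,0}(x\sqrt{2/\nu})\to e^{-x^2}$ as $\nu\to\infty$.

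It follows that $A(f)\le2h$, and (2) gives $B^+_\sigma(h)\le h$. For a symmetric sigmoid, $\mathcal F_h=\mathcal F_h^+$. ■

### B. Proof of Theorem 2

From now on, sigmoids are normalized to have limits $0$ and $1$. The following two lemmas hold, with the same proofs, when $\mathcal F$ is replaced by $\mathcal F^+$.

*Lemma 3:* Let $f\in\mathcal F_h$ and $g\in\mathcal F_{h'}$, with $A(f)\ge m\ge2$ and $A(g)\ge2r\ge2$. Then some $F\in\mathcal F_{h+h'}$ has $A(F)\ge m+2r$.

*Proof:* Let $f$ alternate at $y_1<\dots<y_m$, and $g$ at $t_1<\dots<t_{2r}$. Changing signs if necessary, assume that $f(y_1)<0$ and $g(t_1)>0$. Pick a zero $x_0\in(y_1,y_2)$ of $f$, and set

$$F(x)=f(x)+\varepsilon\, g\big((x-x_0)/\delta\big).$$

First choose $\varepsilon>0$ with $\varepsilon\sup|g|<\min_j|f(y_j)|$. Then choose $\delta>0$ so small that every $x_0+\delta t_j$ lies in $(y_1,y_2)$ and satisfies $|f(x_0+\delta t_j)|<\varepsilon|g(t_j)|$. The function $F$ alternates on the points $y_j$ and $x_0+\delta t_j$ taken together. ■

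*Lemma 4:* If $g\in\mathcal F_h$ is balanced and $A(g)\ge m\ge1$, then some $f\in\mathcal F_h$ has $A(f)\ge m+2$.

*Proof:* Let $g$ alternate at $y_1<\dots<y_m$, and let $u$ be one of its nonconstant units. Choose $v=\alpha+\gamma u$ with $v(-\infty)=-g(y_1)$ and $v(+\infty)=-g(y_m)$. For small $\varepsilon>0$, the function $g+\varepsilon v\in\mathcal F_h$ keeps its signs at the $y_j$ and gains one alternation point near each end of the line. ■

*Proof of Theorem 2:* We have $A(\sigma-1/2)=2$. Repeated use of Lemma 3 gives $f\in\mathcal F_h^+$ with $A(f)\ge2h$, and (2) applies. ■

### C. Proof of Theorem 3

Let $P=\{(a,d)\mid a>0\}$ and $e=(1,0)$. For $p=(a,d)\in P$, write $\sigma_p(x)=\sigma(ax+d)$. Fix

$$(c_1,c_2,c_3)=\Big(\frac9{30},\frac{10}{30},\frac{11}{30}\Big).$$

These coefficients are distinct, sum to $1$, and exceed $2/7$. Put $x_j=\sigma^{-1}(j/7)$, for $1\le j\le6$. Define $\Phi:P\to\mathbb R^6$ and $G:P^3\to\mathbb R^6$ by

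$$\Phi_j(p)=(\sigma_p*k_\varepsilon)(x_j),\qquad G(p_1,p_2,p_3)=\sum_{i=1}^3c_i\Phi(p_i)-\Phi(e).\tag{4}$$

A change of variable moves $p$ into the Gaussian factor, so $\Phi$ is $C^\infty$ for any sigmoid. Clearly, $G(e,e,e)=0$.

*Lemma 5:* For every sigmoid, there exist $\varepsilon>0$ and an open set $\Omega\ni(e,e,e)$, with compact closure in $P^3$, such that $G\ne0$ on $\partial\Omega$ and $\deg(G,\Omega,0)\ne0$.

*Proof:* We deform the problem into the one for the arctangent, and then compute.

*Step 1:* For $0\le t\le1$, let $\sigma^t=(1-t)\sigma+t(1/2+\pi^{-1}\arctan)$. The points $x_j^t=(\sigma^t)^{-1}(j/7)$ depend continuously on $t$. For $\varepsilon\ge0$, set

$$\Phi_j^{t,\varepsilon}(a,d)=\int\sigma^t\big(a(x_j^t+\varepsilon z)+d\big)k_1(z)\,dz,$$

and define $G^{t,\varepsilon}$ from $\Phi^{t,\varepsilon}$ as in (4). These maps are jointly continuous, and $G^{0,\varepsilon}=G$. We claim that, for some $\varepsilon_0>0$, a single compact set $K\subset P^3$ contains the zeros of all $G^{t,\varepsilon}$ with $\varepsilon\le\varepsilon_0$.

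Suppose not. Then there are $t_n\to t$, $\varepsilon_n\to0$, and zeros of $G^{t_n,\varepsilon_n}$ whose $i$th entry $(a_n,d_n)$, for some fixed $i$, leaves every compact subset of $P$. Along a subsequence, $\Phi^{t_n,\varepsilon_n}(a_n,d_n)$ tends to a vector $v$, and one of two cases occurs.

1) The pairs $(a_n,d_n)$ tend to some $(0,d)$. Then $v_1=\dots=v_6$.
2) They tend to infinity, with a limiting direction $(\alpha,\gamma)\ne0$. By dominated convergence, $v_j\in\{0,1\}$ whenever $\alpha x_j^t+\gamma\ne0$. This condition fails for at most one $j$.

Extend all vectors by a zeroth entry $0$ and a seventh entry $1$. Every value of $\Phi^{t_n,\varepsilon_n}$ then becomes a nondecreasing sequence. In both cases, $v$ takes at most one value other than $0$ and $1$, so one of its seven increments is at least $1/2$.

The weighted sum of the three sequences equals $\Phi^{t_n,\varepsilon_n}(e)$, whose increments tend to $1/7$. Therefore $c_i/2\le1/7$, a contradiction. This proves the claim.

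Choose an open set $\Omega\supset K$ with compact closure in $P^3$, and take $\varepsilon=\varepsilon_0$. Homotopy invariance gives $\deg(G,\Omega,0)=\deg(G^*,\Omega,0)$, where $G^*=G^{1,0}$.

*Step 2:* Let $\mathcal U\subset P^3$ be the set of triples of distinct points. It is open, dense, and connected, since it is obtained from a convex open set by removing three subspaces of codimension two.

At a point of $\mathcal U$, the polynomials $Q_i(x)=1+(a_ix+d_i)^2$ are pairwise coprime. A vector in the kernel of the Jacobian of $G^*$ corresponds to affine functions $\ell_i$ such that $\sum_{i=1}^3\ell_i/Q_i$ vanishes at six points. The numerator of this sum has degree at most five, so it is zero. Coprimality then forces $\ell_1=\ell_2=\ell_3=0$. Thus the Jacobian determinant is nonzero, and of constant sign, on $\mathcal U$.

It follows that $G^*(\mathcal U\cap\Omega)$ is open. Its closure contains $G^*(e,e,e)=0$, while $G^*(P^3\setminus\mathcal U)$ has measure zero. Hence there are values $y$, arbitrarily close to $0$, that are attained in $\Omega$ and only at points of $\mathcal U$. All their preimages count with the same sign, so

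$$\deg(G^*,\Omega,0)=\deg(G^*,\Omega,y)\ne0.\qquad■$$

A zero of $G$ is useful only if the corresponding network is not identically zero. The next lemma guarantees this. Its mechanism, that high derivatives separate different scales, is familiar from the study of refinement equations [18].

*Lemma 6:* If $\sigma$ is regular and $\sigma=\sum_{i=1}^3c_i\sigma_{p_i}$, then $p_1=p_2=p_3=e$.

*Proof:* Write $p_i=(a_i,d_i)$ and $a=\max_ia_i$. Suppose first that all $a_i$ equal $1$. The Fourier transform of the probability measure $d\sigma$ is nonzero near the origin. Hence $\sum_ic_i\cos(d_i\omega)=1$ for small $\omega$, and all $d_i$ vanish.

The case $a_1=a_2=a_3>1$ is impossible, because then $\sigma_{p_i}(x)>\sigma(x)$ for all $i$ and large $x$.

In every remaining case, the identity can be written as

$$\sigma(x)=\sum_{i=1}^3\theta_i\,\sigma(\rho_ix+\tau_i),\qquad0<\rho_i\le1,\qquad\sum_{i:\,\rho_i=1}|\theta_i|<1.\tag{5}$$

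If $a\le1$, it already has this form. If $a>1$, at most two units have slope $a$. We solve for the one with the larger coefficient, and take its argument as the new variable. It remains to exclude (5).

Move the terms with $\rho_i=1$ to the left side and merge equal translates. The coefficient of $\sigma(x)$ stays nonzero. Solve for the remaining translate with the largest shift, and shift the variable. This gives $\sigma(x)=\sum_i\gamma_i\sigma(L_i(x))$, where each $L_i$ is either a translation to the left or an affine map with slope in $(0,1)$.

Let $X_0$ lie to the right of all the cutting points of $\sigma$. There is $\delta>0$ such that $X_0<L_i(x)\le x-\delta$ for all large $x$. For such $x$ and every $m$,

$$|\sigma^{(m)}(x)|\le\Big(\sum_i|\gamma_i|\Big)\max_{[X_0,\,x-\delta]}|\sigma^{(m)}|.$$

Iterating, we get $\sigma^{(m)}(x)=O(e^{\Lambda|x|})$ as $x\to+\infty$, with $\Lambda$ independent of $m$. Using the smallest shift gives the same conclusion at $-\infty$. Since $\sigma$ is bounded, (3) with large $M$ improves this to $\sigma^{(m)}(x)=O(e^{\eta|x|})$, for all $m$ and all $\eta>0$.

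Therefore $N=\operatorname{ess\,sup}_xe^{-\eta|x|}|\sigma^{(m)}(x)|$ is finite, where the derivative is taken away from the cutting points. Differentiating (5) outside a finite set gives

$$N\le N\sum_i|\theta_i|\rho_i^me^{\eta|\tau_i|}.$$

For large $m$ and small $\eta$, the sum is less than $1$, so $N=0$. Then $\sigma$ is a bounded polynomial on a half-line, which contradicts strict monotonicity. ■

*Lemma 7:* If $\sigma$ is regular and not of Pearson type, then some balanced $g\in\mathcal F_4^+$ has $A(g)\ge7$.

*Proof:* Take $\varepsilon$ and $\Omega$ from Lemma 5. Consider those functions $u=\lambda\cdot\Phi$, $\lambda\in\mathbb R^6$, that satisfy $\nabla u(e)=0$. Their Hessians at $e$ form a linear space $W$ of symmetric $2\times2$ matrices.

*Case 1: $W$ contains a positive definite matrix.* The corresponding $u$ has a strict local minimum at $e$. Hence

$$\lambda\cdot G(p_1,p_2,p_3)=\sum_ic_i\big(u(p_i)-u(e)\big)>0$$

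on a small closed ball in $\Omega$ centered at $(e,e,e)$, except at its center. On the boundary of this ball, the segment from $G$ to the constant map $\lambda$ avoids $0$. So the degree of $G$ on the ball is zero.

By Lemma 5 and additivity, $G$ has a zero $(p_1,p_2,p_3)$ outside the ball. The function $g=\sum_ic_i\sigma_{p_i}-\sigma$ is balanced and belongs to $\mathcal F_4^+$. It is nonzero by Lemma 6, and $g*k_\varepsilon$ vanishes at $x_1,\dots,x_6$. Lemma 1 gives $A(g)\ge7$.

*Case 2: $W$ contains no positive definite matrix.* Separating $W$ from the open cone of positive definite matrices, we find a positive semidefinite $M\ne0$ with $\operatorname{tr}(MH)=0$ for all $H\in W$. Thus the linear form $\lambda\mapsto\operatorname{tr}(M\nabla^2(\lambda\cdot\Phi)(e))$ vanishes on the kernel of $\lambda\mapsto\nabla(\lambda\cdot\Phi)(e)$. Consequently, there is $v\in\mathbb R^2$ such that

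$$\operatorname{tr}\big(M\nabla^2\Phi_j(e)\big)+v\cdot\nabla\Phi_j(e)=0,\qquad1\le j\le6.\tag{6}$$

The map $p\mapsto\sigma_p$ is smooth when tested against any Schwartz function. Applying the operator in (6) to it gives the tempered distribution

$$w=q\,\sigma''+\ell\,\sigma',\qquad q(x)=M_{11}x^2+2M_{12}x+M_{22},\qquad\ell(x)=v_1x+v_2.$$

Equation (6) says that $w*k_\varepsilon$ vanishes at $x_1,\dots,x_6$.

We claim that $w\ne0$. Suppose otherwise. The polynomial $q$ is nonnegative and nonzero. After an increasing affine change of variable and division by a constant, we may assume that $q$ is $1$, $1+x^2$, or $x^2$, and write $\ell=\alpha x-\kappa$. On intervals where $q>0$, distributional solutions of $q\sigma''+\ell\sigma'=0$ are classical. Recall that $\sigma'$ has finite mass.

1) If $q=1$, then $\sigma'=Ce^{-\alpha x^2/2+\kappa x}$ with $\alpha>0$, so $\sigma$ is equivalent to $\operatorname{erf}$.
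2) If $q=1+x^2$, then $\sigma'=C(1+x^2)^{-\alpha/2}e^{\kappa\arctan x}$ with $\alpha>1$, so $\sigma$ is equivalent to $T_{\alpha-1,\kappa}$.
3) If $q=x^2$, then $\sigma'=C_\pm|x|^{-\alpha}e^{-\kappa/x}$ on the two half-lines, with $C_\pm>0$ by strict monotonicity. On one of them $e^{-\kappa/x}\ge1$, so the mass is infinite.

Each possibility contradicts the hypotheses, which proves the claim.

Put $\delta=\varepsilon/\sqrt2$. The function $w*k_\delta$ is smooth and of polynomial growth. It is nonzero, since the Fourier transform of $k_\delta$ has no zeros. Its convolution with $k_\delta$ is $w*k_\varepsilon$, which has six zeros. By Lemma 1, $A(w*k_\delta)\ge7$.

Finally, let $\omega_1,\omega_2,\omega_3$ be unit vectors of $\mathbb R^2$ with zero sum, and put $r_i=\sqrt{4/3}\,M^{1/2}\omega_i$. Then $\sum_ir_i=0$ and $\sum_ir_ir_i^{\mathsf T}=2M$. For small $s>0$,

$$g_s=s^{-2}\Big(\sum_{i=1}^3\sigma_{e+sr_i+s^2v/3}-3\sigma\Big)$$

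is a balanced element of $\mathcal F_4^+$. Taylor's formula, applied to $p\mapsto(\sigma_p*k_\delta)(x)$, shows that $g_s*k_\delta\to w*k_\delta$ pointwise as $s\to0$. Hence $A(g_s)\ge A(g_s*k_\delta)\ge7$ for small $s$. ■

*Proof of Theorem 3:* Lemmas 7 and 4 give $f\in\mathcal F_4^+$ with $A(f)\ge9$. Adding single units by Lemma 3 gives an element of $\mathcal F_h^+$ with alternation number at least $2h+1$, for every $h\ge4$. Now apply (2). ■

### D. Proof of Theorem 4

Lemma 3 inserts only an even number of alternation points, so nine points are not enough for the gain to accumulate. The next two lemmas supply the missing point.

*Lemma 8:* Let $\sigma$ be symmetric. If some balanced $g\in\mathcal F_4^+$ has $A(g)\ge7$, then some balanced element of $\mathcal F_4^+$ has alternation number at least $8$.

*Proof:* After a translation, $\sigma(-x)=1-\sigma(x)$. Since $g$ is balanced, we can write $g(x)=\sum_i\gamma_i\sigma(a_ix+d_i)$, with $a_i>0$, $\gamma_i\ne0$, and $\sum_i\gamma_i=0$. Let $g$ alternate at $y_1<\dots<y_7$. We may assume that it is positive at $y_1$ and $y_7$.

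If $g(x)<0$ for some $x>y_7$, we are done. Otherwise, put $a_i'=a_i+\eta\operatorname{sgn}\gamma_i$ and $\tilde g(x)=\sum_i\gamma_i\sigma(a_i'x+d_i)$. For small $\eta>0$, the function $\tilde g\in\mathcal F_4^+$ is balanced and has the same signs as $g$ at the $y_j$. For large $x$, symmetry and strict monotonicity give

$$\tilde g(-x)=-\sum_i\gamma_i\sigma(a_i'x-d_i)<-\sum_i\gamma_i\sigma(a_ix+d_i)=-g(x)\le0.$$

This is an eighth alternation point. ■

*Lemma 9:* If $\sigma$ is not symmetric, then some balanced $g\in\mathcal F_4$ has $A(g)\ge8$.

*Proof:* Let $\tilde\sigma(x)=1-\sigma(-x)$, and consider the increasing homeomorphism $J=\tilde\sigma^{-1}\circ\sigma$ of $\mathbb R$. Since $\sigma(-J(x))=1-\sigma(x)$, the map $-J$ is a decreasing involution. If it were affine, it would be a reflection $x\mapsto2x_0-x$, and $\sigma$ would be symmetric.

Hence the graph of $J$ has three noncollinear points, with abscissas $t_1<t_2<t_3$. Shift the chord through the outer two slightly toward the middle one. We obtain an increasing affine function $\ell$ such that $J-\ell$ alternates at $t_1,t_2,t_3$. Therefore $\sigma-\tilde\sigma\circ\ell$ alternates there too.

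Denote the functions $\sigma$ and $\tilde\sigma\circ\ell$ by $u$ and $v$, in the order for which $u-v$ has signs $+,-,+$. Both belong to $\mathcal F_1$ and increase strictly from $0$ to $1$. Fix $\theta>1$ so close to $1$ that $u(\theta x)-v(x/\theta)$ has the same three signs. Set

$$g(x)=\Big[u\big(\theta(x+R)\big)-v\big((x+R)/\theta\big)\Big]-\Big[u(x-R)-v(x-R)\Big].$$

Each bracket is balanced. So, for large $R$, the function $g$ has signs $+,-,+$ at the points $t_j-R$, followed by $-,+,-$ at the points $t_j+R$. Fix such an $R$, and regroup:

$$g(x)=\Big[u\big(\theta(x+R)\big)-u(x-R)\Big]+\Big[v(x-R)-v\big((x+R)/\theta\big)\Big].$$

Both brackets are now negative near $-\infty$ and positive near $+\infty$. This gives two further alternation points. ■

*Proof of Theorem 4:* If $\sigma$ is symmetric, then it is not of Pearson type, and Lemmas 7 and 8 apply. Otherwise, Lemma 9 applies. In both cases, a balanced element of $\mathcal F_4$ has alternation number at least $8$. By Lemma 4, some $f\in\mathcal F_4$ has $A(f)\ge10$, that is, at least nine sign changes.

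Write $h=4j+r$, with $0\le r\le3$. Combining $j$ copies of $f$ and $r$ copies of $\sigma-1/2$ by Lemma 3 gives an element of $\mathcal F_h$ with alternation number at least $10j+2r$. By (2), $B_\sigma(h)\ge5j+r=\lfloor5h/4\rfloor$. ■

### E. Proofs of Corollaries 1 and 2

In Corollary 1, Theorems 1 and 2 show that 1) implies 2). Clearly, 2) implies 3), and 3) implies 4). By Theorem 4, 4) implies 1).

In Corollary 2, a primitive $\sigma$ of $\phi$ is a regular sigmoid, and the sums in question are the derivatives of the elements of $\mathcal F_h^+$. Theorem 1 shows that 3) implies 1), and 1) contains 2). If 3) fails, the proof of Theorem 3 gives $f\in\mathcal F_4^+$ with $A(f)\ge9$. Then $f'$ changes sign at least seven times, so 2) fails. ■

### F. Further Comments on the Hypotheses and the Constants

Strict monotonicity cannot be omitted. For the clipped function $\max(0,\min(1,x))$, the derivative of (1) is piecewise constant, has at most $2h$ jumps, and vanishes near both ends of the line. Hence $A(f)\le2h$, although this activation is not of Student type.

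Regularity is used only in Lemma 6. Theorems 3 and 4 therefore hold for every continuous sigmoid that satisfies the conclusion of that lemma. By Lemma 9, Theorem 4 also holds for every continuous sigmoid that is not symmetric.

The constant $5/4$ cannot be replaced by any number larger than $2$. Indeed, $\arctan x+\arctan2x$ is not of Student type, and $h$ of its units amount to $2h$ arctangent units, so $B_\sigma(h)\le2h$. We do not know the best constant in $[5/4,2]$.

Finally, two units are not enough in Corollary 1. For the hyperbolic tangent, the zeros of the derivative of a nonconstant $f\in\mathcal F_2$ solve an equation $\cosh(a_1x+d_1)=C\cosh(a_2x+d_2)$. Descartes' rule for exponential sums allows at most two solutions, so $B_{\tanh}(2)=2$. Whether three units suffice is open.
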